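# A Radner Theorem and Sharp Error Bounds for the Decentralized Dynamic Programming Equations of Delayed Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Guvercin and Djouadi [1] describe person-by-person optimality under $T$-step delayed sharing by $K$ coupled dynamic programming (DP) equations, which have the form of centralized DP equations. We ask whether they also give the centralized guarantee. Does an exact solution certify team optimality, and does a small residual certify a small loss? We impose the equations at all feasible histories, including those that follow a deviation.

Consider linear plants with positive bounded observation noise densities, and Borel strategies of linear growth. We prove that all exact solutions are team optimal, for all convex differentiable trajectory costs of quadratic growth, if and only if the plant is partially nested. Person-by-person optimality alone does not give this conclusion.

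The certificate is exponentially ill-conditioned. For $K$ decoupled finite POMDPs, the worst-case loss permitted by residuals $\varepsilon_t$ is exactly $K\sum_t f_t\varepsilon_t$, where $f_t=f_{t-1}+(K-1)f_{t-T}$. For two agents and delay two, the weights are the Fibonacci numbers. We also find the exact worst case over partially nested quadratic problems with a given coupling constant. For decoupled finite POMDPs with discount factor $\beta$, the classical factor $1/(1-\beta)$ becomes $K/(1-\beta-(K-1)\beta^T)$. When this denominator is not positive, even exact solutions can be suboptimal.

## I. INTRODUCTION

Radner's 1962 theorem [2] is the reason person-by-person (PbP) optimality is useful in static teams. When the cost is convex and smooth, strategies that no single member can improve are globally optimal.

Charalambous, Guvercin and Djouadi [1] take this theorem as motivation for a DP theory of partially observable Markov decision problems (POMDPs) with Witsenhausen's delayed sharing patterns [3]. Each agent solves its own DP equation with the other strategies held fixed. Two features of centralized DP survive. The minimization is over actions (their Property #1), and it uses a private posterior that does not depend on the agent's own strategy (part of their Property #2).

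The sequel [4] proves that equilibria exist in finite models. It notes that they need not be team optimal, and checks team optimality in two examples. We study what the equations guarantee about the team optimum.

### A. What the DP Equations Certify

*1) Main Problem.* Centralized DP has a third property, on which its numerical use rests [5].

**Property #3.** A strategy whose cost-to-go satisfies the DP equations is optimal. If the equations hold up to residuals $\varepsilon_t$, the strategy loses at most $\sum_t\varepsilon_t$. In a discounted problem, a uniform residual $\varepsilon$ costs at most $\varepsilon/(1-\beta)$.

Some structure is needed for a team to inherit this property, since even a one-stage coordination game has bad equilibria. We consider two settings free of this obstruction: convex costs, and the fully decoupled problems on which [1] first tests its algorithm.

*2) Contributions.* The classes of models and the notion of solution are given in Definitions II.1–II.3.

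1. **Exact solutions (Theorem III.5).** In finite-horizon linear models, exact solutions are team optimal for all convex costs of our class precisely when the plant is partially nested. The strategies may be discontinuous.
2. **Approximate solutions (Theorems III.9 and III.11).** We find the exact worst-case loss for decoupled models and for partially nested quadratic models. The formulas hold for every number of agents, delay, horizon and sequence of residuals. For a fixed delay and a constant residual, the loss is exponential in the horizon.
3. **Discounting (Theorem IV.1).** All exact solutions of all discounted decoupled models are optimal if and only if $\beta+(K-1)\beta^T<1$.

For $T\ge2$ the agents always hold actions that have not yet been shared, so ordinary backward induction over subgames is unavailable. We use instead the set of decisions that will have learned of a given action. These sets are staggered in time, and they form subproblems to which induction applies.

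### B. Literature Review

*1) From PbP optimality to team optimality.* Radner's conditions were relaxed by Krainak, Speyer and Marcus [6]. Ho and Chu [7] reduced partially nested teams to static ones, and Yüksel and Saldi [8] studied convexity under such reductions. We use the reduction of [7] and the stationarity argument of [2].

The closest work is that of Sanjari, Başar and Yüksel [9]. They show that PbP optimality need not survive the reduction, and recover it under conditions on the strategies, such as affine dependence on earlier actions. Theorem III.5 needs only a growth bound on the strategies. The DP equations at unreached histories take the place of regularity.

*2) Repeated games.* Our solution concept is a version of the sequential rationality of Kreps and Wilson [10]. Our lower bounds adapt Abreu's device of punishing the latest deviator [11]. That small incentives near the end of a game can support large departures earlier is known from Radner [12], Benoît and Krishna [13], and Conlon [14]. Folk theorems with delayed monitoring appear in [15], [16].

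For $T=1$ and no state, the threshold of Theorem IV.1 is an easy application of [11]. The contribution here is the exact dependence on the delay and the coupling, with matching upper bounds for partially observed dynamic systems.

Section II gives the model. Section III treats finite horizons, and Section IV discounting. Section V gives an example. The longer proofs are in the Appendix.

## II. THE DECENTRALIZED MODEL AND ITS DP EQUATIONS

### A. Notation

There are $K\ge2$ agents, and the delay is $T\ge1$. The horizon $n$ is finite except in Section IV. A *decision* is a pair $a=(k,t)$ of an agent and a time, and $\mathcal D$ is the set of decisions. We write $Y_a=Y^k_t$ and $U_a=U^k_t$. For a sequence indexed by time we write, for example, $\varepsilon_a=\varepsilon_t$.

Define a strict partial order by
$$(j,s)\prec(k,t)\iff s\le t-T,\ \text{ or }\ j=k\text{ and }s<t .$$
Let $P(a)=\{b:b\prec a\}$ and $F(a)=\{b:a\prec b\}$. Put $P[a]=P(a)\cup\{a\}$ and $F[a]=F(a)\cup\{a\}$. A set $\mathcal E\subseteq\mathcal D$ is *upper* if $F(a)\subseteq\mathcal E$ for all $a\in\mathcal E$. The sets $F(a)$ and $F[a]$ are upper.

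The decisions that come *next* after $(k,t)$ are
$$N(k,t)=\{(k,t+1)\}\cup\{(j,t+T):j\ne k\},$$
where times beyond $n$ are omitted. We add a symbol $0$, with $F(0)=\mathcal D$ and $N(0)=\{(1,1),\dots,(K,1)\}$.

For $p\in\mathcal D\cup\{0\}$, the set $N(p)$ lists the first decision of each agent in $F(p)$. Its members are pairwise incomparable, because they belong to different agents and their times differ by less than $T$. Hence
$$F(p)=\bigcup_{b\in N(p)}F[b],\qquad N(p)\cap F[a]\subseteq\{a\}\quad\text{for all }a\in F(p).\tag{II.1}$$
We call $p$ *branching* if $|N(p)|=K$. This means that $p=0$ or that the time of $p$ is at most $n-T$.

### B. The Model

We use the model of [1], on Borel spaces.

(a) The state has initial law $S_1$ and transition kernels $S_{t+1}(dx_{t+1}|x_t,u_t)$, where $u_t=(u^1_t,\dots,u^K_t)$.

(b) The observations are conditionally independent. The observation $Y_a$, $a=(k,t)$, has density $q_a(y_a|x_t,u_{t-1})$ with respect to a $\sigma$-finite measure $\nu_a$.

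(c) The delayed sharing information pattern is
$$I_a=\big(Y_b,\ b\in P[a];\ \ U_b,\ b\in P(a)\big).$$
If $b\prec a$, then $I_b$ and $U_b$ are part of $I_a$.

(d) A *profile* $\gamma$ consists of Borel strategies $U_a=\gamma_a(I_a)$.

(e) The cost $c$ is a function of the trajectory of states, observations and actions. The additive cost $\sum_t\ell(t,X_t,U_t)$ of [1] is a special case. We put $J(\gamma)=\mathbb E^\gamma c$ and $J^*=\inf_\gamma J(\gamma)$. The *loss* of $\gamma$ is $J(\gamma)-J^*$.

**Definition II.1** (Decoupled Models). A model is *decoupled* if it consists of $K$ independent finite POMDPs. Agent $k$ controls and observes only the $k$th, whose state is $X^k_t$, and $c=\sum_{k,t}\ell^k(t,X^k_t,U^k_t)$. The agents still share their data as in (c).

**Definition II.2** (Linear Models). A *linear model* has Euclidean spaces of positive dimension and the plant
$$X_{t+1}=A_tX_t+\sum_kB^k_tU^k_t+W_t,\qquad Y^k_t=C^k_tX_t+V^k_t .$$
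We assume the following.

- The variables $X_1,W_t,V^k_t$ are independent and square integrable, and each $V^k_t$ has a positive bounded density.
- The cost is convex, differentiable and of at most quadratic growth.
- Only strategies of at most linear growth are admitted.

The plant is *partially nested* if
$$C^j_sA_{s-1}\cdots A_{t+1}B^k_t=0\quad\text{whenever } j\ne k,\ \ 0<s-t<T,\ \ s\le n.\tag{II.2}$$
This always holds for $T=1$.

The model is *quadratic* if $c$ is a quadratic polynomial and, after the states and observations are eliminated, its second-order part in the action vector $u=(u_a)_{a\in\mathcal D}$ is $u^\top Hu$ with $H$ positive definite. Let $H^\circ$ be $H$ with all entries linking different agents set to zero. A *coupling constant* is a number $\kappa\ge1$ such that $\kappa H-H^\circ$ is positive semidefinite.

### C. The DP Equations at All Histories

Fix a profile $\gamma$, a decision $a=(k,t)$, a realization $i$ of $I_a$ and an action $u$. On the trajectories that extend $i$ and have $u_a=u$, define the measure
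$$\mathbf M^\gamma_a(i,u)=\prod_s S_s(dx_s|\cdot)\prod_{b\in P[a]}q_b(y_b|\cdot)\prod_{b\notin P[a]}q_b(y_b|\cdot)\,\nu_b(dy_b)\,\delta_{\gamma_b(i_b)}(du_b),\tag{II.3}$$
with the factors composed in time order. Its mass does not depend on $u$, because $u$ enters only factors later than $t$, and these are probability kernels.

We call $i$ *feasible* if this mass is positive and finite. In that case $\mathcal J^\gamma_a(i,u)$ denotes the mean of $c$ under the normalized measure. In a linear model every $i$ is feasible and $\mathcal J^\gamma_a$ is finite.

**Definition II.3** (Solutions and Residuals). Let $\varepsilon=(\varepsilon_t)$ be nonnegative. A profile $\gamma$ is an *$\varepsilon$-solution* of the DP equations if
$$\mathcal J^\gamma_a(i,\gamma_a(i))\le\mathcal J^\gamma_a(i,u)+\varepsilon_a\tag{II.4}$$
for every $a$, every feasible $i$ and every $u$. It is an *exact solution* if $\varepsilon=0$.

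**Remark II.4** (On Definition II.3).

(1) The measure (II.3) is the numerator of Bayes' formula with the factors $\delta_{\gamma_b(i_b)}$, $b\prec a$, omitted. Under delayed sharing these factors depend only on $i$, so they cancel whenever they are nonzero. Thus (II.3) gives the private posterior of [1], and extends it to histories that contradict the other agents' strategies.

For additive costs, let $\mathcal V^k_t$ be agent $k$'s cost-to-go under $\gamma$. Removing the costs already paid turns (II.4) into
$$\mathcal V^k_t(i)\le\inf_u\mathbb E\big\{\ell(t,X_t,U_t)+\mathcal V^k_{t+1}(I^k_{t+1})\,\big|\,i,u\big\}+\varepsilon_t .$$
This is the DP equation of [1] with residual $\varepsilon_t$.

(2) The additional histories matter. Take $n=T+1$, scalar actions and $c=\sum_a u_a^2$. Let $U^1_1=L$ and $U^2_n=L\,\mathbf 1\{U^1_1\ne L\}$, and let all other actions be zero. No agent can improve this profile alone, yet its loss is $L^2$. It violates (II.4) only after agent 1 has deviated.

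## III. TEAM OPTIMALITY AND ERROR BOUNDS

### A. Gaps and Preliminaries

**Definition III.1** (Gap). For $\mathcal E\subseteq\mathcal D$ and a profile $\sigma$, let
$$G_{\mathcal E}(\sigma)=J(\sigma)-\inf\{J(\tau):\tau_b=\sigma_b\text{ for all }b\notin\mathcal E\}.$$
In particular, $G_{F(0)}(\sigma)$ is the loss of $\sigma$.

The first lemma shows that a decision remains nearly optimal when the strategies of its predecessors are changed arbitrarily.

**Lemma III.2** (Changes of Earlier Strategies). *Let $\gamma$ be an $\varepsilon$-solution. Suppose that $\sigma$ agrees with $\gamma$ outside $P(a)$, and that $\sigma'$ agrees with $\sigma$ outside $\{a\}$. Then $J(\sigma)\le J(\sigma')+\varepsilon_a$.*

*Proof.* Given $y=(y_b)_{b\in P[a]}$, solve $u_b=\sigma_b(i_b)$, $b\in P(a)$, in time order. This is possible because $P[b]\subseteq P(a)$. Call the resulting realization $i(y)$.

By Fubini's theorem, the law of the trajectory under $\sigma'$ is
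$$\int\mathbf M^\gamma_a\big(i(y),\sigma'_a(i(y))\big)\prod_{b\in P[a]}\nu_b(dy_b).$$
Therefore $I_a$ is almost surely feasible, its law does not depend on $\sigma'_a$, and $J(\sigma')=\mathbb E\,\mathcal J^\gamma_a(I_a,\sigma'_a(I_a))$. The same formula holds for $\sigma$, with $\sigma_a=\gamma_a$. Now integrate (II.4). ∎

Changing one agent's strategies in time order shows that no single agent can improve an $\varepsilon$-solution by more than $\sum_t\varepsilon_t$. To bound the gain of the whole team, we need to combine gaps.

Let $\phi$ be a symmetric function of $K$ nonnegative arguments, with values in $[0,\infty]$. We take it to be infinite if an argument is infinite. A model satisfies **Condition $(R_\phi)$** if, for every branching $p$, every profile $\sigma$ and every $r=(r_b)_{b\in N(p)}$,
$$G_{F[b]}(\sigma)\le r_b\ \text{ for all }b\in N(p)\quad\Longrightarrow\quad G_{F(p)}(\sigma)\le\phi(r).$$

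**Lemma III.3** (Propagation of Gaps). *Assume $(R_\phi)$. Put $g_{n+1}=0$ and*
$$g_t=\begin{cases}\varepsilon_t+g_{t+1},&n-T<t\le n,\\ \varepsilon_t+\phi(g_{t+1},g_{t+T},\dots,g_{t+T}),&t\le n-T.\end{cases}\tag{III.1}$$
*Then every $\varepsilon$-solution $\gamma$ has loss at most $\phi(g_1,\dots,g_1)$.*

*Proof.* Let $\Gamma_a$ be the supremum of $G_{F[a]}(\sigma)$ over the profiles $\sigma$ that agree with $\gamma$ outside $P(a)$.

Fix such a $\sigma$, and let $\tau$ agree with $\sigma$ outside $F[a]$. Let $\sigma'$ be $\sigma$ with its strategy at $a$ replaced by $\tau_a$. Lemma III.2 gives
$$J(\sigma)-J(\tau)\le\varepsilon_a+J(\sigma')-J(\tau)\le\varepsilon_a+G_{F(a)}(\sigma').$$
For $b\in N(a)$ we have $P[a]\subseteq P(b)$. So $\sigma'$ agrees with $\gamma$ outside $P(b)$, and $G_{F[b]}(\sigma')\le\Gamma_b$. For branching $a$, Condition $(R_\phi)$ now yields
$$\Gamma_b\le r_b\ \text{ for all }b\in N(a)\quad\Longrightarrow\quad\Gamma_a\le\varepsilon_a+\phi(r).\tag{III.2}$$

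If $a=(k,t)$ with $n-T<t<n$, then $F(a)=F[(k,t+1)]$, so $\Gamma_a\le\varepsilon_t+\Gamma_{(k,t+1)}$. If $t=n$, then $F(a)$ is empty and $\Gamma_a\le\varepsilon_n$. Backward induction gives $\Gamma_a\le g_a$ for all $a$. Finally apply $(R_\phi)$ with $p=0$ and $\sigma=\gamma$. ∎

### B. A Radner Theorem for the DP Equations

In a linear model, let $\hat Y_a$ be the observation obtained when all actions are zero. Let $\mathcal F_a$ be the $\sigma$-field generated by $\hat Y_b$, $b\in P[a]$.

Let $\mathcal H_{\mathcal E}$ be the space of square integrable processes $e=(e_a)$ such that $e_a$ is $\mathcal F_a$-measurable and $e_a=0$ for $a\notin\mathcal E$. For $w\in\mathcal H_{\mathcal D}$, let $\hat J(w)$ be the expected cost when the actions are $w$. The trajectory is affine in $w$, so $\hat J$ is convex. It is continuous in $L^2$ by the growth condition on $c$.

The next lemma is the reduction of Ho and Chu [7], applied to an upper set.

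**Lemma III.4** (Static Form of the Gaps). *Assume (II.2). The action process $w$ of any profile $\sigma$ lies in $\mathcal H_{\mathcal D}$. For every upper set $\mathcal E$,*
$$G_{\mathcal E}(\sigma)=\sup_{e\in\mathcal H_{\mathcal E}}\{\hat J(w)-\hat J(w+e)\}.$$

*Proof.* By (II.2), $Y_a=\hat Y_a+\sum_{b\prec a}L_{ab}U_b$ for fixed matrices $L_{ab}$. By induction, $w_a$ is square integrable and $\mathcal F_a$-measurable, and it depends only on the strategies on $P[a]$.

If $a\notin\mathcal E$, then $P[a]$ does not meet $\mathcal E$. So changing the strategies on $\mathcal E$ changes $w$ by an element of $\mathcal H_{\mathcal E}$.

Conversely, $(\hat Y_b)_{b\in P[a]}$ is a fixed linear function of $I_a$. Hence any bounded $\mathcal F_a$-measurable actions, $a\in\mathcal E$, can be produced by bounded strategies. Such actions are dense in $L^2$, and $\hat J$ is continuous. ∎

**Theorem III.5** (Exact Solutions and Partial Nestedness). *Fix the plant and the noises of a linear model.*

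*(1) If the plant is partially nested, then for every cost allowed by Definition II.2, every exact solution is team optimal.*

*(2) If it is not, there is a quadratic trajectory cost for which the zero profile is an exact solution but is not team optimal.*

*Proof.* (1) Let $\phi(0)=0$, and let $\phi=\infty$ elsewhere. We verify $(R_\phi)$. Suppose that $G_{F[b]}(\sigma)=0$ for all $b\in N(p)$, and let $w$ be the action process of $\sigma$.

Take $e\in\mathcal H_{F(p)}$. For $b\in N(p)$, let $e^b$ be the part of $e$ that belongs to the agent of $b$. Then
$$e=\sum_{b\in N(p)}e^b,\qquad e^b\in\mathcal H_{F[b]}.\tag{III.3}$$

By convexity, the difference quotients of $c$ with steps in $[-1,1]$ lie between those with steps $-1$ and $1$, which are integrable. Dominated convergence shows that the directional derivative $\hat J'(w;\cdot)$ exists and is linear.

Lemma III.4 gives $\hat J'(w;e^b)=0$ for each $b$. Hence $\hat J'(w;e)=0$, and convexity gives $\hat J(w+e)\ge\hat J(w)$. Thus $G_{F(p)}(\sigma)=0$, which proves $(R_\phi)$. Lemma III.3 with $\varepsilon=0$ completes the proof.

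(2) See Appendix A. ∎

**Remark III.6** (On Existence). Exact solutions exist in partially nested quadratic models with Gaussian noises. Let $w^*$ be the optimal action process, which is affine in $\hat Y$ [2], [7]. Let $M_bd$ be the unique action vector that equals $d$ at $b$, vanishes outside $F[b]$, and satisfies $HM_bd=0$ on $F(b)$. Define recursively
$$\gamma_a=w_a^*+\sum_{b\prec a}(M_bd_b)_a,\qquad d_b=u_b-\gamma_b(i_b).$$
Playing $\gamma_a(i)+d$ produces the actions $w^*+\sum_{b\prec a}M_bd_b+M_ad$. Under (II.2), the measure (II.3) conditions the noises on $(\hat Y_b)_{b\in P[a]}$.

The terms of the conditional cost that are linear in $d$ vanish. For the term involving $w^*$, this is the stationarity of $w^*$. For the others it holds because $M_ad$ is supported on $F[a]\subseteq F(b)$. So $d=0$ is optimal.

### C. Sharp Error Bounds for Decoupled Models

Put $f_t=0$ for $t\le0$, $f_1=1$, and
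$$f_t=f_{t-1}+(K-1)f_{t-T},\qquad t\ge2.\tag{III.4}$$
Let $\lambda>1$ solve $\lambda^T=\lambda^{T-1}+K-1$. Since $f_1=\dots=f_T=1$, induction gives $\lambda^{t-T}\le f_t\le\lambda^{t-1}$ for $t\ge1$.

**Lemma III.7** (Gaps in Decoupled Models). *Every decoupled model satisfies $(R_\phi)$ with $\phi(r)=\sum_jr_j$.*

*Proof.* Let $Z^k_t=(Y^k_1,\dots,Y^k_t,U^k_1,\dots,U^k_{t-1})$ be agent $k$'s own history. For the $k$th POMDP on its own, let $v^k_t(z)$ be the optimal cost-to-go. Let $v^k_t(z)+\alpha^k_t(z,u)$ be the optimal cost-to-go when the first action is $u$. Then $\alpha^k_t\ge0$ and $\min_u\alpha^k_t(z,u)=0$.

Under any profile $\sigma$, the probability of a trajectory up to time $t$ is a product of $K$ local factors and an indicator that involves only observations and actions. So the law of $X^k_t$ given all observations and actions up to time $t$ is the local filter determined by $Z^k_t$. Consequently
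$$\mathbb E^\sigma\{\ell^k(t,X^k_t,U^k_t)+v^k_{t+1}(Z^k_{t+1})\}=\mathbb E^\sigma\{v^k_t(Z^k_t)+\alpha^k_t(Z^k_t,U^k_t)\}.$$
Summing over $k$ and $t$ gives the usual performance difference identity (compare [17]),
$$J(\sigma)=\sum_k\mathbb E\,v^k_1(Y^k_1)+\sum_{a\in\mathcal D}\mathbb E^\sigma\alpha_a .$$

Realize the kernels by independent noises. An agent's observations are affected only by its own actions, so by induction $\alpha_a$ depends only on the noises and on the strategies on $P[a]$. Changing the strategies on an upper set $\mathcal E$ therefore leaves the terms with $a\notin\mathcal E$ unchanged. The terms with $a\in\mathcal E$ can all be made zero. Hence
$$G_{\mathcal E}(\sigma)=\sum_{a\in\mathcal E}\mathbb E^\sigma\alpha_a,$$
and the lemma follows from (II.1). ∎

For the lower bound, call $b$ a *deviator* from $\gamma$ if $u_b\ne\gamma_b(i_b)$. The deviators in $P(a)$ can be read from $I_a$. A profile may therefore be defined recursively in terms of its own deviators. We order decisions by time and then by agent, and "last" refers to this order.

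**Lemma III.8** (Answering the Last Deviator). *Consider the decoupled model with trivial states and observations, actions in $\{0,1\}$, and $c=\sum_ah_au_a$. Suppose that $h_t\ge0$, that $h_t=0$ for $t>n$, and that*
$$h_t\le\varepsilon_t+h_{t+1}+(K-1)h_{t+T}\qquad\text{for all }t\le n.\tag{III.5}$$
*Then there is an $\varepsilon$-solution with loss $Kh_1$.*

*Proof.* At a decision $a$, let $p$ be the last deviator in $P(a)$, with $p=0$ if there is none. Prescribe $U_a=1$ if and only if $a\in N(p)$. Without deviations the cost is $Kh_1$, whereas $J^*=0$.

Fix $a=(k,t)$ and a realization $i$. Under (II.3) no decision outside $P[a]$ deviates, and the actions outside $F[a]$ do not depend on $u_a$.

If $a$ obeys, every member of $F[a]$ sees the same last deviator $p$. By (II.1), only $a$ itself can then play $1$ within $F[a]$. The cost on $F[a]$ is at most $h_t$.

If $a$ deviates, it is the last deviator for every member of $F(a)$. All members of $N(a)$ play $1$, and the cost on $F[a]$ is at least $h_{t+1}+(K-1)h_{t+T}$. Thus (III.5) implies (II.4). ∎

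**Theorem III.9** (Worst-Case Loss in Decoupled Models). *Every $\varepsilon$-solution of a decoupled model satisfies*
$$J(\gamma)-J^*\le K\sum_{t=1}^nf_t\,\varepsilon_t.\tag{III.6}$$
*For all $K$, $T$, $n$ and $\varepsilon$, equality holds for some $\varepsilon$-solution of a decoupled model with binary actions.*

*Proof.* With $\phi(r)=\sum_jr_j$ and $g_t=0$ for $t>n$, recursion (III.1) reads
$$g_t=\varepsilon_t+g_{t+1}+(K-1)g_{t+T}.$$
Its solution is $g_t=\sum_{s=t}^nf_{s-t+1}\varepsilon_s$. Lemmas III.3 and III.7 give (III.6). Lemma III.8 with $h=g$ gives equality. ∎

**Remark III.10** (On Theorem III.9).

(1) Without sharing, that is for $T\ge n$, all weights in (III.6) equal one. The exponential growth comes from sharing data that are of no use for control.

(2) The growth is not an effect of large costs. Since $g_t\le g_1$, the constant residual $1/\sum_{t\le n}f_t$ permits loss $K$ with all local stage costs in $[0,1]$.

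(3) Restricting strategies to functions of the private posterior does not improve the bound. Let $X^k_t$ record agent $k$'s past actions in the model of Lemma III.8. The posterior then determines $I^k_t$, so the extremal profile is a function of it.

### D. Sharp Error Bounds for Coupled Quadratic Models

For $\kappa\ge1$ and $r\in[0,\infty)^K$, define
$$\phi_\kappa(r)=\kappa\sum_jr_j-\frac{\kappa(\kappa-1)}{1+K(\kappa-1)}\Big(2\max_j\sqrt{r_j}-\sum_j\sqrt{r_j}\Big)_+^2 ,\tag{III.7}$$
where $x_+=\max\{x,0\}$. Note that $\phi_1(r)=\sum_jr_j$ and $\phi_\kappa(g,\dots,g)=K\kappa g$.

**Theorem III.11** (Worst-Case Loss in Quadratic Models). *Let $g_t$ be given by (III.1) with $\phi=\phi_\kappa$.*

*(1) In a partially nested quadratic model with coupling constant $\kappa$, every $\varepsilon$-solution satisfies*
$$J(\gamma)-J^*\le K\kappa\,g_1 .$$

*(2) For all $K$, $T$, $n$, $\kappa$ and $\varepsilon$, equality holds for some $\varepsilon$-solution of such a model with additive cost.*

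*Proof.* See Appendices B and C. ∎

**Remark III.12** (On Delay and Coupling). For $T=1$ the bound is $\sum_t(K\kappa)^t\varepsilon_t$. For $\kappa=1$ it is (III.6), whose growth rate $\lambda$ tends to $1$ as $T\to\infty$.

With coupling, the rate stays away from $1$ however long the delay. The squared term in (III.7) is at most $\max_jr_j$, so
$$\phi_\kappa(r)\ge\mu\sum_jr_j,\qquad\mu=1+\frac{(K-1)(\kappa-1)^2}{1+K(\kappa-1)}.$$
Hence $g_1\ge\mu^{n-T}\varepsilon_n$ for $n\ge T$, and $\mu>1$ whenever $\kappa>1$.

## IV. THE DISCOUNTED DP EQUATIONS

Let $n=\infty$ and $0<\beta<1$. Consider time-invariant decoupled models with
$$c=\sum_{t\ge1}\beta^{t-1}\sum_k\ell^k(X^k_t,U^k_t).$$
A residual $\varepsilon$ in the stationary form of the DP equations corresponds to $\varepsilon_t=\beta^{t-1}\varepsilon$ in (II.4).

**Theorem IV.1** (The Critical Discount Factor). *Let $\varrho=\beta+(K-1)\beta^T$.*

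*(1) If $\varrho<1$, every solution with residual $\varepsilon$ of a discounted decoupled model satisfies*
$$J(\gamma)-J^*\le\frac{K\varepsilon}{1-\beta-(K-1)\beta^T}.$$
*Equality is attained in some such model. In particular, exact solutions are team optimal.*

*(2) If $\varrho\ge1$, the model with trivial states and observations and $\ell^k=u^k\in\{0,1\}$ has an exact solution with loss $K$.*

*Proof.* Each $P[a]$ is finite, so Lemma III.2 and (III.2) hold with the same proofs. So does Lemma III.7, because $v^k_t=O(\beta^t)$ uniformly and the telescoping sum converges. Every decision is now branching.

(1) Changes on $F[(k,t)]$ affect only costs from time $t$ on, and the stage costs are bounded. Hence
$$\Gamma=\sup_{k,t}\beta^{1-t}\,\Gamma_{(k,t)}$$
is finite. By (III.2), $\Gamma\le\varepsilon+\varrho\Gamma$. Condition $(R_\phi)$ at $p=0$ bounds the loss by $K\Gamma\le K\varepsilon/(1-\varrho)$.

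The proof of Lemma III.8 applies to any summable weights. The choice $h_t=\beta^{t-1}\varepsilon/(1-\varrho)$ satisfies (III.5) with equality and attains the bound.

(2) The weights $h_t=\beta^{t-1}$ satisfy (III.5) with $\varepsilon=0$. ∎

## V. EXAMPLE

We take $K=T=2$, the pattern of the numerical example in [1]. The weights $f_t$ are then the Fibonacci numbers, and a constant residual $\varepsilon$ permits the loss $2(f_{n+2}-1)\varepsilon$ in a decoupled model. For $n=30$ this is $4{,}356{,}616\,\varepsilon$, against $60\,\varepsilon$ without sharing. The critical discount factor is $(\sqrt5-1)/2$.

The same mechanism affects exact solutions when the agents are very weakly coupled. Let $n\ge4$ and $\theta=2/3$. Take trivial states and observations, binary actions, and
$$c=\sum_{t=1}^{n-1}\theta^{t-1}(u^1_t+u^2_t)+\theta^{n-1}\big(2u^1_n+2u^2_n+3|u^1_n-u^2_n|\big).$$
The optimal cost is $0$. The only coupling is the last term, which is smaller than $10^{-8}$ when $n=50$. Without it, every exact solution is optimal by Theorem III.9. With it, there is an exact solution of cost $2$, which we now construct.

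Put $N'(p)=N(p)$ if $p=0$ or the time of $p$ is at most $n-4$. Put $N'(p)=\{(1,n),(2,n)\}$ if the time of $p$ is $n-3$ or $n-2$. At a decision $a$, let $p$ be the last deviator in $P(a)$ of time at most $n-2$, with $p=0$ if there is none. Prescribe $U_a=1$ if and only if $a\in N'(p)$.

Without deviations the cost is $2$. To check (II.4) at $a=(k,t)$, we distinguish four cases.

1. *$t=n$.* Both agents find the same $p$ and are prescribed the same action. A mismatch costs $5\theta^{n-1}$, against $0$ or $4\theta^{n-1}$.
2. *$t=n-1$.* The prescribed action is $0$. Playing $1$ is costly and provokes no reaction.
3. *$t=n-2$, and $p$ has time $n-3$.* The prescribed action is $0$. Playing $1$ is costly, and the final actions are $(1,1)$ either way.
4. *All other cases.* As in Lemma III.8, obeying costs at most $\theta^{t-1}$ on $F[a]$. If $t\le n-4$, deviating costs at least $\theta^t+\theta^{t+1}=\frac{10}{9}\theta^{t-1}$. Otherwise it costs at least $4\theta^{n-1}\ge\frac{32}{27}\theta^{t-1}$.

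The prescribed action is thus the unique minimizer at every history. The time-first update algorithm of [1], started at this profile, stops there under any rule for breaking ties.

## VI. CONCLUSION

When the decentralized DP equations are imposed at all feasible histories, their exact solutions are team optimal in finite-horizon partially nested convex linear models. This supplies a dynamic counterpart of the theorem of Radner that motivates [1].

The equations do not inherit the stability of centralized DP. Their worst-case error grows exponentially with the horizon, even for independent subsystems, and we have determined it exactly for decoupled and for partially nested quadratic models.

The bounds are worst cases over models and solutions. They do not say which solution an algorithm reaches from a typical starting point. We have not treated discounted problems with coupling.

## VII. APPENDIX

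### A. Proof of Theorem III.5(2)

Suppose that $M=C^j_sA_{s-1}\cdots A_{t+1}B^k_t\ne0$, with $j\ne k$ and $0<s-t<T$. Let $Z$ be the first coordinate of $V^k_t-\mathbb EV^k_t$. It is an affine function of $(X_t,Y^k_t)$, and $\mathbb EZ^2>0$. Let $\tilde U$ be the first coordinate of $U^j_s$. For $\delta>0$ put
$$c=(\tilde U-Z)^2+\delta\sum_a|U_a|^2 .$$

*The zero profile is an exact solution.* At a decision $a\ne(j,s)$, the value of $\tilde U$ is either fixed by $i$ or equal to zero. The law of $Z$ under (II.3) does not depend on $u_a$. So $u_a=0$ is optimal.

At $a=(j,s)$ we have $(k,t)\notin P[a]$. Under the zero profile, $y^k_t$ enters no factor of (II.3) except its own density. So $Z$ keeps its prior law, which has mean zero, and again $u_a=0$ is optimal. The cost of the zero profile is $\mathbb EZ^2$.

*It is not team optimal.* Choose vectors $\xi,\eta$ with $\eta^\top M\xi=1$. Let $\tilde Y$ be the first coordinate of $Y^k_t$. Put $U^k_t=\tilde Y\xi$, and set all other actions except $\tilde U$ to zero. Then
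$$\eta^\top Y^j_s=\eta^\top\hat Y^j_s+\tilde Y .$$
Since $Z$ is independent of $\hat Y^j_s$ and $X_t$, the covariance of $\eta^\top Y^j_s$ with $Z$ is $\mathbb EZ^2>0$.

Let $\tilde U$ be the affine least-squares estimate of $Z$ from $\eta^\top Y^j_s$. Then $\mathbb E(\tilde U-Z)^2<\mathbb EZ^2$. This profile does not depend on $\delta$, so it beats the zero profile for small $\delta$. ∎

The zero profile here is a babbling equilibrium of the kind familiar from [18].

### B. Proof of Theorem III.11(1)

By Lemma III.3 it suffices to prove $(R_{\phi_\kappa})$. Fix a branching $p$ and a profile $\sigma$ with action process $w$. Enumerate $N(p)$ as $b_1,\dots,b_K$, and suppose that $G_{F[b_j]}(\sigma)\le r_j$, with $r_1$ the largest. Put
$$z_j=\sqrt{r_j},\qquad v=(1,-1,\dots,-1)^\top,\qquad\omega=1-1/\kappa .$$
Then $v^\top z=2\max_jz_j-\sum_jz_j$.

Write $\|e\|^2=\mathbb E\,e^\top He$. Since the cost is quadratic, there is a linear functional $\psi$ with
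$$\hat J(w)-\hat J(w+e)=2\psi(e)-\|e\|^2 .$$
Take $e\in\mathcal H_{F(p)}$, split it by agents as $e=\sum_je^j$ according to (III.3), and put $s_j=\|e^j\|$. Lemma III.4 gives $2x\psi(e^j)-x^2s_j^2\le r_j$ for all real $x$. Therefore
$$\psi(e^j)\le z_js_j .$$

The formula
$$[e]^2=\mathbb E\,e^\top(H-H^\circ/\kappa)e=\|e\|^2-|s|^2/\kappa$$
defines a seminorm, and $[e^j]=\sqrt\omega\,s_j$. The triangle inequality gives $[e]\ge\sqrt\omega\,(v^\top s)_+$.

For $m\ge0$ and real $x$ we have $x_+^2\ge2mx-m^2$. Combining these facts,
$$\begin{aligned}\hat J(w)-\hat J(w+e)&\le2z^\top s-|s|^2/\kappa-\omega\,(2m\,v^\top s-m^2)\\&\le\kappa\,|z-\omega mv|^2+\omega m^2\\&=\kappa|z|^2-2(\kappa-1)\,m\,v^\top z+\omega\big(1+K(\kappa-1)\big)m^2 .\end{aligned}$$
The second line follows by maximizing over $s\in\mathbb R^K$. For
$$m=\frac{\kappa\,(v^\top z)_+}{1+K(\kappa-1)}$$
the last line equals $\phi_\kappa(r)$. Taking the supremum over $e$ and using Lemma III.4 gives $G_{F(p)}(\sigma)\le\phi_\kappa(r)$. ∎

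### C. Proof of Theorem III.11(2)

**Step 1: One block.** Given $r$, let $z$, $v$ and $\omega$ be as in Appendix B. We claim that there is a symmetric matrix $R$ with unit diagonal such that $R-I/\kappa$ is positive semidefinite and $z^\top R^{-1}z=\phi_\kappa(r)$.

If $v^\top z>0$, take $R=I/\kappa+\omega vv^\top$. The claim follows from
$$R^{-1}=\kappa I-\frac{\kappa(\kappa-1)}{1+K(\kappa-1)}\,vv^\top .$$

If $v^\top z\le0$, no $z_j$ exceeds the sum of the others. The $z_j$ are then the side lengths of a possibly degenerate planar polygon. So there are unit vectors $\zeta_j\in\mathbb R^2$ with $\sum_jz_j\zeta_j=0$. Take $R=I/\kappa+\omega\,(\zeta_i^\top\zeta_j)_{i,j}$. Then $Rz=z/\kappa$, and $z^\top R^{-1}z=\kappa|z|^2=\phi_\kappa(r)$.

**Step 2: The model.** For each $p\in\mathcal D\cup\{0\}$ and each $b\in N(p)$, give the decision $b$ a scalar action coordinate $u^p_b$. Put
$$u^p=(u^p_b)_{b\in N(p)},\qquad z^p=(\sqrt{g_b})_{b\in N(p)}.$$
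For branching $p$, let $R_p$ be the matrix of Step 1 for $r=(g_b)_{b\in N(p)}$. If $|N(p)|=1$, let $R_p=1$. If $N(p)$ is empty, so is the block. Define
$$c(u)=u^\top Hu=\sum_p(u^p)^\top R_p\,u^p .$$

The coordinates of one block belong to different agents. Hence $H^\circ=I$, and $\kappa$ is a coupling constant. Take $C^k_t=0$ and Gaussian observation noises, so that (II.2) holds. Let the state store the past actions, and charge each block when its last coordinate is played. The cost is then additive, and $J^*=0$.

Let $e^p$ be the action vector that equals $R_p^{-1}z^p$ on block $p$ and vanishes elsewhere. Then $He^p$ equals $z^p$ on block $p$ and vanishes elsewhere. By Step 1 and (III.1),
$$c(e^a)=g_a-\varepsilon_a\quad(a\in\mathcal D),\qquad c(e^0)=K\kappa g_1.\tag{VII.1}$$

**Step 3: The profile.** Different decisions may know of different deviations. We therefore specify a complete play for each possible set of deviators.

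For $\Sigma\subseteq\mathcal D$, let $F(\Sigma)=\{b:\Sigma\subseteq P(b)\}$ be the upper set of decisions that observe all of $\Sigma$. Given actions $d=(d_b)_{b\in\Sigma}$, define an action vector $\pi(\Sigma,d)$ by induction on $|\Sigma|$. We use the same letter $d$ for its restrictions.

- For $b\in\Sigma$, put $\pi_b(\Sigma,d)=d_b$.
- For $b\notin\Sigma\cup F(\Sigma)$, put $\pi_b(\Sigma,d)=\pi_b(\Sigma\cap P(b),d)$. Here $\Sigma\cap P(b)$ is a proper subset of $\Sigma$.
- On $F(\Sigma)$, take the minimizer of $c$ given the coordinates already defined. If $\Sigma$ is empty, add $e^0$. If $\Sigma$ has a greatest element $p$ for $\prec$, add $e^p$. Otherwise add nothing.

Whenever $e^p$ is added, including the case $p=0$, we have $F(\Sigma)=F(p)\supseteq N(p)$. So only coordinates in $F(\Sigma)$ are changed.

Define $\gamma$ recursively in time by $\gamma_a(i)=\pi_a(\Sigma,d)$, where $\Sigma$ is the set of deviators in $P(a)$ and $d$ lists their actions. For each $\Sigma$ the vector $\pi(\Sigma,d)$ is affine in $d$, so $\gamma$ is Borel and has linear growth.

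Suppose the deviators of a complete play are $\Sigma$, with actions $d$. Each $b\notin\Sigma$ then plays $\pi_b(\Sigma\cap P(b),d)=\pi_b(\Sigma,d)$, so the play is $\pi(\Sigma,d)$. In particular, without deviations it is $e^0$, and $J(\gamma)=K\kappa g_1$.

**Step 4: The residuals.** Fix $a$ and $i$, with deviators $\Sigma\subseteq P(a)$. Then $F[a]\subseteq F(\Sigma)$. If $a$ obeys, the play under (II.3) is $\pi=\pi(\Sigma,d)$. Let $c_0$ be the minimum of $c$ over the action vectors that agree with $\pi$ outside $F[a]$.

On $F(\Sigma)$, the vector $H\pi$ equals $He^p$ if $e^p$ was added, and is zero otherwise. By (II.1), $H\pi$ therefore vanishes on $F[a]$, except possibly at the coordinate $u^p_a$, where it equals $\sqrt{g_a}$. That is the only coordinate of block $p$ within $F[a]$, and its diagonal entry in $H$ is $1$. Hence
$$c(\pi)\le c_0+g_a .$$

If $a$ deviates, the resulting play $\pi'$ agrees with $\pi$ outside $F[a]$, since no decision there observes $a$. The set $\Sigma\cup\{a\}$ has greatest element $a$. So $\pi'=\bar\pi+e^a$, where $\bar\pi$ minimizes $c$ over the coordinates in $F(a)$ given the others.

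We have $H\bar\pi=0$ on $F(a)$, which contains the support of $e^a$. Also $\bar\pi$ agrees with $\pi$ outside $F[a]$, so $c(\bar\pi)\ge c_0$. By (VII.1),
$$c(\pi')=c(\bar\pi)+c(e^a)\ge c_0+g_a-\varepsilon_a\ge c(\pi)-\varepsilon_a .$$
This is (II.4). ∎
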